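# Forward Error Schur Decomposition in Nearly Matrix Multiplication Time, for Matrices with Separated Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix of norm at most one, given exactly by $a$-bit dyadic entries, whose eigenvalues are known to be pairwise at least $\Gamma$ apart. We give a randomized algorithm which, with probability $1-\phi$, computes a Schur decomposition and all unit eigenvectors of $A$ to *forward* error $\beta$ in $\tilde O\big(n^\omega(a+\log\frac1{\beta\Gamma\phi})\big)$ bit operations. The bound does not involve the eigenvector condition number, which may be exponential in $n$ even when $\Gamma=1/n$.

The proof rests on a lower bound for the least singular value of a random block Krylov matrix that is insensitive to nonnormality. This bound lets us describe invariant subspaces first by a few very accurate vectors, and then repeatedly by more vectors of half the precision.

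## 1 Introduction

Banks, Garza-Vargas and Srivastava [BGS22a] proved that a shifted QR algorithm converges rapidly in floating point arithmetic, given bounds on the eigenvector condition number and the minimum eigenvalue gap. Their guarantee is one of backward error, and their own analysis shows the limits of such guarantees. To choose shifts they need the eigenvalues of a small corner of the matrix with small *forward* error, and that corner may be arbitrarily nonnormal. They obtain these from a backward stable method by multiplying the number of accurate bits by the dimension of the corner.

We ask whether this factor is necessary when the matrix is large and one wants the whole object that the QR iteration computes, a Schur decomposition $A=QTQ^*$. We show that it is not, provided the eigenvalues are separated. There are two obstacles.

1. *Sensitivity.* Even when the gap is $1/n$, a perturbation of norm $2^{-n/2}$ can move the spectrum by a constant (Example 1.1). An analysis based on backward error must therefore keep $\Omega(n)$ bits of each entry of each transformed copy of $A$. One such copy occupies $\Omega(n^3)$ bits, and one matrix product at that precision costs about $n^{\omega+1}$.

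2. *Deflation.* Knowing the eigenvalues does not remove the difficulty. Shifted QR and spectral bisection recurse on diagonal blocks, which have irrational entries and may be exponentially sensitive themselves. Orthogonalizing the eigenvectors also loses $\Omega(n)$ bits, because they may be exponentially close to linear dependence.

Our algorithm never forms a transformed matrix at high precision.

### 1.1 Results and Organization

Let $\mathrm{gap}(A)$ be the least distance between two of the $n$ eigenvalues of $A$, counted with multiplicity, and let $\kappa_V(A)$ be its eigenvector condition number. Suppose $\mathrm{gap}(A)\ge\Gamma>0$, order the eigenvalues, and let $S_j$ be the span of the first $j$ eigenvectors. Computing a Schur decomposition amounts to computing the flag $S_1\subset\dots\subset S_n$.

The algorithm passes through *scales* $\ell=n,n/2,\dots,1$. At scale $\ell$ it holds $\tilde O(n/\ell)$ vectors, each accurate to a number of bits proportional to $\ell$. The amount of data is thus the same at every scale. There are two main ingredients.

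**(i) Conditioning of Block Krylov Matrices.** Apply $1,A,\dots,A^{\ell-1}$ to $\Theta((n/\ell)\log n)$ random vectors. We prove in Section 3 that, when $\|A\|\le1$, the resulting matrix is likely to have $n$th singular value at least $(\Gamma/n)^{O(\ell\log n)}$, whatever $\kappa_V(A)$ may be. The exponent is proportional to the depth $\ell$, up to a logarithm.

**(ii) Trading Precision for Vectors.** By (i), the subspaces $S_\ell,S_{2\ell},\dots,S_n$ can all be generated stably from $\tilde O(n/\ell)$ vectors by Krylov sequences of length $\ell$. In Section 5 we use such a family to draw fresh random vectors from these subspaces, and from the subspaces halfway between them. The distribution of the new vectors does not depend on the old ones, so their conditioning improves and half of the precision can be discarded.

**Example 1.1 (Backward Error Does Not Suffice).** Let $n=2h\ge4$. Let $Ae_i=e_{i+1}$ for $i\le h$ and $Ae_i=e_{i+1}/16$ for $i>h$, where $e_{n+1}=e_1$. The characteristic polynomial is $z^n-4^{-n}$, so the eigenvalues have modulus $1/4$ and $\mathrm{gap}(A)\ge1/n$. The matrix $A+2^{-h}e_1e_{h+1}^*$ has characteristic polynomial $z^n-2^{-h}z^{h-1}-4^{-n}$, which is negative at $z=1/2$. It therefore has an eigenvalue larger than $1/2$. By the Bauer–Fike theorem, $\kappa_V(A)\ge2^{h-2}$.

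One auxiliary ingredient makes (ii) fast.

**(iii) Krylov Coordinates.** The Krylov matrices in (i) are too large to write down at the required precision. In Section 4 we store vectors by their coefficients in a block Krylov spanning set. Every operation then becomes a polynomial matrix product or a structured least squares problem.

Section 6 assembles these pieces into the following result.

**Theorem 1.2.** *Let $\beta,\Gamma,\phi\in(0,1/2]$. Let $A\in\mathbb C^{n\times n}$ have entries in $2^{-a}\mathbb Z[\mathrm i]$, with $\|A\|\le1$ and $\mathrm{gap}(A)\ge\Gamma$. Given $A,\beta,\Gamma,\phi$, the randomized algorithm $\mathsf{ForwardSchur}$ uses*
$$\tilde O\Big(n^\omega\Big(a+\log\frac1{\beta\Gamma\phi}\Big)\Big)$$
*bit operations. With probability at least $1-\phi$ it returns a matrix $\tilde Q$, an upper triangular matrix $\tilde T$, and vectors $\tilde x_1,\dots,\tilde x_n$ such that:*

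- *there is an exact Schur decomposition $A=QTQ^*$ with $\|\tilde Q-Q\|\le\beta$ and $\|\tilde T-T\|\le\beta$;*
- *there are unit vectors $x_i$ with $Ax_i=T_{ii}x_i$ and $\|\tilde x_i-x_i\|\le\beta$.*

*The algorithm first approximates the eigenvalues, and their order on the diagonal of $T$ may then be chosen freely.*

**Remark 1.3 (Invariant Subspaces).** Placing a set of eigenvalues first gives a forward approximation of an orthonormal basis of its invariant subspace. The cost depends neither on the norm of the spectral projector nor on the separation $\mathrm{sep}(T_{11},T_{22})$ of the diagonal blocks.

**Remark 1.4 (Hypotheses).** The entries of $A$ are treated as exact, as Example 1.1 shows they must be. Integer and floating point matrices are covered after scaling by a power of two; for the latter, $a$ includes the range of the exponents. Matrices with multiple eigenvalues are not covered.

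### 1.2 Related Work

*Backward Error.* Banks, Garza-Vargas, Kulkarni and Srivastava [BGKS23] diagonalize any matrix with backward error $\delta$ in nearly matrix multiplication time. Colbrook [Col26] computes a Schur decomposition with $O(n^3\log^2(n/\delta))$ operations on $O(\log(n/\delta))$ bits. To deduce a forward error bound from these results, or from [BGS22a], in the setting of Example 1.1 one needs $\log(1/\delta)=\Omega(n)$.

*Forward Error.* The solver of [BGS22b] finds the eigenvalues of any matrix to inverse polynomial forward error in $\tilde O(n^7)$ bit operations. Dey, Kannan, Ryder and Srivastava [DKRS22] approximate the Jordan decomposition of any integer matrix in $\tilde O(n^{\omega+3}a+n^4a^2+n^\omega\log(1/\beta))$ bit operations. Neither result needs a gap. For Schur vectors or eigenvectors under the hypotheses of Theorem 1.2, we know of no published bound with exponent below $\omega+1$.

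*Characteristic Polynomials.* The eigenvalues alone can be found by root finding [Pan02] from the characteristic polynomial, for which Kaltofen and Villard [KV04] obtained a bit complexity exponent of about $2.7$. Villard [Vil26] recently gave a division-free algorithm using $O(n^\omega)$ ring operations. It repeatedly halves the block size of an exact Krylov sequence while doubling its length and its truncation order. Our Lemma 4.4 is his recursion, with rounding in place of power series truncation, and we claim no novelty for it or for the computation of eigenvalues. Our contribution is the passage back through the scales, which recovers the vectors. The exchange of dimension for precision also underlies high-order lifting [Sto05].

*Block Krylov Matrices and Structured Solvers.* For symmetric matrices, bounds of the type in (i) are due to Peng and Vempala [PV21], Nie [Nie22], and Chen, Epperly, Meyer, Musco and Rao [CEM+25]. Transferring such bounds through an eigenbasis loses a factor of $\kappa_V$, which we cannot afford. Peng and Vempala also combine their bound with a finite precision block Hankel solver. Our solver, in Appendix A, is built from known parts: the recursion of [Mor80, BA80], displacement generators [KS95] updated without compression as in [JM10], the multiplication algorithm of [BJS08], and an error analysis in the style of [DDH07].

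### 1.3 Discussion

Theorem 1.2 shows that, for exactly given matrices with separated eigenvalues, nonnormality makes the Schur decomposition ill conditioned without making it expensive. The algorithm uses variable precision and is not a QR iteration. We have not tried to reduce its logarithmic factors, and we do not propose it for practical use.

The main question we leave open is the removal of the gap. Our proof uses separation both to split eigenvalues apart and to ensure that few vectors generate a large subspace. The second use genuinely fails in the presence of large eigenspaces.

## 2 Preliminaries

Norms are Euclidean or operator norms, except that $\|p\|_1$ is the sum of the moduli of the coefficients of a polynomial. Logarithms are to base two. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathrm{vol}(Y)$ is the norm of the exterior product of the columns of $Y$. For $X=[x_1,\dots,x_q]$ put
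$$\mathrm{Kry}_\ell(T,X)=[x_1,Tx_1,\dots,T^{\ell-1}x_1,\ \dots,\ x_q,Tx_q,\dots,T^{\ell-1}x_q].$$
We omit $T$ when $T=A$.

**Normalization.** We assume $n=2^L$ with $L\ge1$. In general, let $n'\ge2$ be the next power of two, and replace $A$ by $A/2\oplus\mathrm{diag}(1-i/4n')_{0\le i<n'-n}$. This matrix has gap at least $\min(\Gamma/2,1/4n')$. Ordering the new eigenvalues last and restricting the output to the first $n$ indices solves the original problem.

**Arithmetic.** A *$P$-bit number* is an element of $2^{-P}\mathbb Z[\mathrm i]$ of modulus at most $2^P$. Fix $\omega\in(2,3]$ such that a recursive bilinear algorithm over $\mathbb Q$ multiplies $n\times n$ matrices in $O(n^\omega)$ operations. By Kronecker substitution, two $m\times m$ polynomial matrices of degree $O(\ell)$ with $P$-bit coefficients can be multiplied exactly in $\tilde O(m^\omega\ell P)$ bit operations. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and bit lengths.

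**Random Sampling.** A *grid vector* has independent entries uniform on $\{1,\dots,M\}$, where $M$ is set in Section 2.2.

### 2.1 Basic Lemmas

We use two facts from [HJ91, Chapter 3]. Weyl's inequality says that the product of the $k$ largest singular values of a square matrix is at least the modulus of the product of any $k$ of its eigenvalues. Interlacing says that $\sigma_i(EY)\ge\sigma_{i+s-r}(Y)$ when $Y$ is $s\times s$ and $E$ has $r$ orthonormal rows.

The next lemma is a quantitative form of the Schwartz–Zippel lemma.

**Lemma 2.1 (Anticoncentration).** *Let $f\ne0$ be a homogeneous polynomial of degree $k\ge1$ on $\mathbb C^d$, and let $g$ be a grid vector. With probability at least $1-k^2/M$,*
$$|f(g)|\ge(4\sqrt d)^{-k}\max_{\|x\|=1}|f(x)|.$$

*Proof.* Let $c$ be the largest modulus of a coefficient of $f$, attained at the monomial $x^\alpha$. Then $|f(x)|\le c\,d^{k/2}$ for unit $x$. The mixed finite difference $\Delta^\alpha f(0)$ has modulus $\alpha!\,c$, and it is a signed sum of $2^k$ values of $f$ at integer points $0\le w\le\alpha$. So $|f(w)|\ge2^{-k}c$ at one such point $w\ne0$.

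The polynomial $t\mapsto f(g+tw)$ has leading coefficient $f(w)$. At most $k$ integers lie at distance less than $1/2$ from one of its roots. Hence each line $g+\mathbb Zw$ has at most $k$ points where $|f|<4^{-k}c$. Each line that meets the grid has a first point in it, and these first points form at most a fraction $\sum_iw_i/M\le k/M$ of the grid. ∎

**Lemma 2.2 (Block Triangular Bound).** *Let $\mathbb C^s=\mathcal E_1\oplus\dots\oplus\mathcal E_h$ be an orthogonal decomposition, and write $y_i$ for the component of $y$ in $\mathcal E_i$. Let $Y$ have $s$ rows and $\|Y\|\le\Theta$, where $\Theta\ge1$. Suppose that $\|y^*Y\|\ge\tau\|y_i\|$ for all $i$ and all $y\in\mathcal E_i\oplus\dots\oplus\mathcal E_h$. Then $\sigma_s(Y)\ge(1+\Theta/\tau)^{-h}$.*

*Proof.* For unit $y$ put $b_i=\|y^*Y\|/\Theta+\|y_1\|+\dots+\|y_i\|$. The hypothesis applied to $y_i+\dots+y_h$ gives $\tau\|y_i\|\le\Theta b_{i-1}$. Thus $1\le b_h\le(1+\Theta/\tau)^hb_0$. ∎

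**Theorem 2.3 (Numerical Factorization, [Pan02, Theorem 2.1.1]).** *Let $p$ be monic of degree $n$ with roots in the closed unit disk, and let $P\ge n\log n$. In $\tilde O(nP)$ bit operations one can compute $z_1,\dots,z_n$ with $\|p-\prod_i(z-z_i)\|_1\le2^{-P}\|p\|_1$.*

### 2.2 Reader Guide and Parameter Settings

A *scale* is a power of two $\ell\in[1,n]$. All subroutines have access to the following data.

| Parameter | Meaning | Setting |
|---|---|---|
| $B$ | Size parameter | $a+\lceil\log(n/\beta\Gamma\phi)\rceil$ |
| $M$ | Grid size | least power of two $\ge200L^2n^3/\phi$ |
| $K$ | Bits per unit of scale | $CBL^3$ |
| $\Theta_\ell$ | Conditioning bound | $2^{K\ell}$ |
| $\varepsilon_\ell$ | Working accuracy | $\Theta_\ell^{-22}$ |
| $N$ | Krylov matrix size | $20Ln$ |
| $m_\ell$ | Block size | $N/\ell$ |
| $\bar m_\ell$ | Bound on the number of vectors | $2Lm_\ell$ |

Here $C$ is a sufficiently large absolute integer. Every bound of the form $(nM/\beta)^{O(1)}(2/\Gamma)^{O(\ell)}$ that arises below is then at most $\Theta_\ell$, and we use this without comment. Note that $\Theta_{2\ell}=\Theta_\ell^2$ and $\varepsilon_{2\ell}=\varepsilon_\ell^2$.

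At scale $\ell$ we work with matrices of size at most $\bar m_\ell$, degree $O(\ell)$, and $O(K\ell)$-bit coefficients. A product of two of them costs
$$\tilde O(\bar m_\ell^{\,\omega}\cdot\ell\cdot K\ell)=\tilde O(n^\omega\ell^{2-\omega}B)\le\tilde O(n^\omega B).\tag{1}$$

## 3 Conditioning of Random Block Krylov Matrices

In this section $T$ is any $s\times s$ matrix, $s\le n$, with $\|T\|\le1$ and eigenvalues pairwise at least $\Gamma$ apart.

**Theorem 3.1 (Conditioning without $\kappa_V$).** *Let $\ell\le s$ be powers of two. Let $\Phi$ have $s$ rows and at most $N$ columns. Let $\Theta\ge1$ satisfy $\sigma_s(\Phi)\ge1/\Theta$ and $\|\Phi g\|\le\Theta$ for every $g$ in the grid. Let $X$ have the $q=20Ls/\ell$ columns $\Phi g_1,\dots,\Phi g_q$, for independent grid vectors $g_i$. Then, with probability at least $1-qn^2/M$,*
$$\sigma_s(\mathrm{Kry}_\ell(T,X))\ge\left(\frac{(\Gamma/8)^\ell}{n\Theta}\right)^{O(L)}.$$

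Nonnormality can make a few singular values of a polynomial in $T$ extremely small. The point of the proof is that the eigenvalues still control their product, so only a few can be that small.

**Lemma 3.2.** *Let $E$ be an $r\times s$ matrix with orthonormal rows, and let $p$ be monic of degree $j<r/2$. Then*
$$\sigma_{j+1}(Ep(T))\ge(\Gamma/8)^{js/(r-2j)}.$$

*Proof.* Let $\rho_1,\dots,\rho_j$ be the roots of $p$, and put $Y=p(T)/\prod_i(2\max(1,|\rho_i|))$. Then $\|Y\|\le1$, and it suffices to prove the bound for $Y$.

Each root is at distance less than $\Gamma/2$ from at most one eigenvalue. Each of the remaining eigenvalues $\lambda$, of which there are at least $s-j$, satisfies $|\lambda-\rho_i|\ge(\Gamma/4)\max(1,|\rho_i|)$ for all $i$. This is seen by treating $|\rho_i|\le2$ and $|\rho_i|>2$ separately. Weyl's inequality gives
$$\sigma_1(Y)\cdots\sigma_{s-j}(Y)\ge(\Gamma/8)^{js}.$$
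All factors on the left are at most one, and the last $r-2j$ are at most $\sigma_{s-r+j+1}(Y)$. By interlacing, this number is at most $\sigma_{j+1}(EY)$. ∎

**Lemma 3.3 (One Good Krylov Sequence).** *Let $E$ be as above, let $k\ge1$ satisfy $2(k-1)<r$, and put $\theta=(\Gamma/8)^{(k-1)s/(r-2k+2)}$. There is a unit vector $x$ with*
$$\mathrm{vol}(E\,\mathrm{Kry}_k(T,x))\ge(\theta/3n)^k.$$

*Proof.* Put $\psi_j(x)=Ex\wedge ETx\wedge\dots\wedge ET^{j-1}x$ and $\mu_j=\max_{\|x\|=1}\|\psi_j(x)\|$. Thus $\mu_1=1$. The map $\psi_j$ is a homogeneous polynomial of degree $j$. Cauchy's estimate on a circle of radius $1/j$ therefore gives $\|D\psi_j(x)y\|\le ej\mu_j$ for unit $x,y$.

Let $1\le j<k$, and let $x$ attain $\mu_j>0$. Choose $p$ monic of degree $j$ so that $b=Ep(T)x$ is orthogonal to $\mathcal S=\mathrm{span}(Ex,\dots,ET^{j-1}x)$. We have $\psi_{j+1}(y)=\psi_j(y)\wedge Ep(T)y$ for every $y$, and in particular $\mu_j\|b\|\le\mu_{j+1}$. Differentiating at $x$ in a unit direction $y$ gives
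$$\psi_j(x)\wedge Ep(T)y=D\psi_{j+1}(x)y-(D\psi_j(x)y)\wedge b.$$
Taking norms,
$$\mu_j\,\mathrm{dist}(Ep(T)y,\mathcal S)\le e(2j+1)\mu_{j+1}\le3n\mu_{j+1}.$$
Since $\dim\mathcal S=j$, some unit $y$ makes the distance at least $\sigma_{j+1}(Ep(T))$, which is at least $\theta$ by Lemma 3.2. Hence $\mu_{j+1}\ge\mu_j\theta/3n$. ∎

*Proof of Theorem 3.1.* We use the columns of $X$ in rounds, maintaining a residual subspace $\mathcal R$ that is initially $\mathbb C^s$. In a round with $\dim\mathcal R=r\ge1$, put $k=\lceil\ell r/8s\rceil\le\ell$. Take the next $\lceil r/2k\rceil\le5s/\ell$ unused columns, one at a time, and collect the Krylov sequence of length $k$ of each.

Before a column is taken, fewer than $r/2$ vectors have been collected in this round. Project them onto $\mathcal R$, and let the columns of $E^*$ be an orthonormal basis of their orthogonal complement in $\mathcal R$. Then $E$ has $r'>r/2$ rows. Since $k-1<\ell r/8s\le r/8$, we have $r'-2k+2>r/4$ and $(k-1)s/(r'-2k+2)\le\ell$.

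Let $x$ be the vector that Lemma 3.3 provides for this $E$, and let $W$ be an orthonormal basis of the range of $E\,\mathrm{Kry}_k(T,x)$. The polynomial
$$f(g)=\det\big(W^*E\,\mathrm{Kry}_k(T,\Phi g)\big)$$
is homogeneous of degree $k$ and depends only on earlier columns. Also $x=\Phi g'$ for some $g'$ with $\|g'\|\le\Theta$. By Lemma 2.1, except with conditional probability $n^2/M$, the new column $\Phi g$ satisfies
$$\mathrm{vol}(E\,\mathrm{Kry}_k(T,\Phi g))\ge|f(g)|\ge\tau_0^k,\qquad\tau_0=\frac{(\Gamma/8)^\ell}{12n\sqrt N\,\Theta}.$$

Suppose this holds for every column used. At the end of the round, the projections onto $\mathcal R$ of the collected vectors form a matrix $Y$ with $c$ columns, where $r/2\le c\le r$. Its volume is at least $\tau_0^c$ and its norm is at most $\sqrt n\,\Theta$. At least $c/2$ of its singular values are at most $\sigma_{\lceil c/2\rceil}(Y)$, so
$$\sigma_{\lceil c/2\rceil}(Y)\ge\tau:=\tau_0^2/(\sqrt n\,\Theta).$$

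In round $i$, let $\mathcal E_i$ be the span of the first $\lceil c/2\rceil$ left singular vectors of $Y$. Every $y\in\mathcal R$ satisfies $\|y^*\mathrm{Kry}_\ell(T,X)\|\ge\|y^*Y\|\ge\tau\|y_i\|$. Replace $\mathcal R$ by $\mathcal R\ominus\mathcal E_i$, which has dimension at most $3r/4$.

After at most $4L$ rounds we have $\mathcal R=0$, and at most $q$ columns have been used. Since $\|\mathrm{Kry}_\ell(T,X)\|\le\sqrt N\,\Theta$, Lemma 2.2 finishes the proof. ∎

## 4 Computing in Krylov Coordinates

Draw $2N$ independent grid vectors of length $n$, to be the rows of a matrix $U$ and the columns of a matrix $V$, $N$ for each. Let $U_\ell$ consist of the first $m_\ell$ rows of $U$, and $V_\ell$ of the first $m_\ell$ columns of $V$. Write $u$ for the first row and $v$ for the first column. Define
$$\mathcal V_\ell=\mathrm{Kry}_\ell(A,V_\ell),\qquad\mathcal U_\ell=\mathrm{Kry}_\ell(A^{\mathsf T},U_\ell^{\mathsf T})^{\mathsf T},\qquad H^{(\ell)}_t=U_\ell A^tV_\ell.$$
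The matrices $\mathcal V_\ell$ and $\mathcal U_\ell$ have sizes $n\times N$ and $N\times n$ and norms at most $M\sqrt{nN}$. For $\ell>1$ they are never formed. The *moments at scale $\ell$* are the matrices $H_t^{(\ell)}$ for $0\le t<6\ell$.

**Lemma 4.1.** *Except with probability $82Ln^3/M$, the following hold.*

1. *At every scale, $\sigma_n(\mathcal U_\ell)$ and $\sigma_n(\mathcal V_\ell)$ are at least $2^{-O(\ell BL)}\ge1/\Theta_\ell$.*
2. *Every right eigenvector $x$ of $A$ has $|ux|\ge\|x\|/(4\sqrt n)$.*
3. *The Hankel matrix $Z_0=(uA^{i+j}v)_{0\le i,j<n}$ has $\sigma_n(Z_0)\ge\Theta_n^{-2}$.*

*Proof.* Item 1 is Theorem 3.1 with $\Phi=I$ and $\Theta=M\sqrt n$. Its total failure probability is at most $4Nn^2/M$. Lemma 2.1 with $k=1$ gives item 2, and the same bound for $v$ and the left eigenvectors, except with probability $2n/M$.

Let $y_i$ be unit left eigenvectors, and let $p_i$ be the Lagrange interpolation polynomials for the spectrum. Then $p_i(A)$ is the $i$th spectral projector and $\|p_i\|_1\le(2/\Gamma)^{n-1}$. Every vector $x$ can be written as
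$$x=\sum_i\frac{y_i^*x}{y_i^*v}\,p_i(A)v.$$
So $\|\mathrm{Kry}_n(v)^{-1}\|\le4n^{3/2}(2/\Gamma)^{n-1}\le\Theta_n$. The same holds for the matrix with rows $uA^i$, and $Z_0$ is the product of the two. ∎

From now on we fix $U$ and $V$ satisfying Lemma 4.1.

### 4.1 Nested Least Squares

An *$(m,\ell)$-mosaic* is a block matrix with at most $m$ block rows and $m$ block columns, whose blocks are $\ell\times\ell$ Hankel matrices. It is stored by the $2\ell-1$ defining entries of each block. For example, $\mathcal U_\ell\,\mathrm{Kry}_\ell(X)$ is a mosaic for any $X$. We write $Z_{\le k}$ for the first $k$ columns of $Z$.

> **$\mathsf{Fit}$**
>
> **Input:** An $(m,\ell)$-mosaic $\tilde Z$, a power of two $\eta$, and at most $m$ pairs $(g,k)$.
>
> **Requires:** There are $Z$ and $\sigma\in[2\eta,1]$ such that $\|Z-\tilde Z\|\le\eta$ and, for each pair, the nonzero singular values of $Z_{\le k}$ are at least $\sigma$.
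>
> **Output:** For each pair, a vector $w$ supported on the first $k$ coordinates.
>
> **Ensures:** $\|w\|\le5(1+\|g\|)/\sigma$ and $\|Zw-\Pi g\|\le10\eta(1+\|g\|)/\sigma^2$, where $\Pi$ is the orthogonal projector onto the range of $Z_{\le k}$.
>
> 1. Compute $(\tilde Z_{\le k}^*\tilde Z_{\le k}+\eta)^{-1}\tilde Z_{\le k}^*g$ to within $\eta/(2+\|\tilde Z\|_F)$, keeping only as many bits as this requires. Pad it with zeros.

When no cutoff $k$ is mentioned, all columns are used.

**Lemma 4.2 (Guarantees for $\mathsf{Fit}$).** *$\mathsf{Fit}$ meets its specification. If $\eta$ and all input entries are $P$-bit numbers, with $P\ge\log(2m\ell)$, it uses $\tilde O(m^\omega\ell P)$ bit operations.*

*Proof.* The running time is proved in Appendix A. For correctness, drop the subscript $\le k$. Let $w$ be the exact value of the expression in line 1, and put $\Delta=\tilde Z-Z$ and $r=g-\tilde Zw$. Then $\|r\|\le\|g\|$, $\|\tilde Zw\|\le\|g\|$, and
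$$Z^*r=\eta w-\Delta^*r.\tag2$$

Projecting (2) onto $\ker Z$ shows that the component of $w$ in $\ker Z$ has norm at most $\|g\|$. The other component has norm at most $\|Zw\|/\sigma\le(\|g\|+\eta\|w\|)/\sigma$. Hence $\|w\|\le4\|g\|/\sigma$. Next, $\Pi g-Zw=\Pi r+\Pi\Delta w$ and $\|\Pi r\|\le\|Z^*r\|/\sigma$. So (2) gives
$$\|\Pi g-Zw\|\le\eta(\|w\|+\|g\|)/\sigma+\eta\|w\|\le9\eta\|g\|/\sigma^2.$$
The error in line 1 changes each of $w$ and $Zw$ by at most $\eta$. ∎

### 4.2 Codes and Moments

A *code at scale $\ell$* is a polynomial vector $c(z)=\sum_tc_tz^t\in\mathbb C[z]^{m_\ell}$. It represents the vector
$$\langle c\rangle=\sum_tA^tV_\ell c_t.$$
For a scalar polynomial $p$ we have $\langle pc\rangle=p(A)\langle c\rangle$. Padding with zeros turns a code at scale $2\ell$ into one at scale $\ell$. A code at scale $\ell$ is *short* if it has degree less than $\ell$ and $100K\ell$-bit coefficients.

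The identity
$$U_\ell A^i\langle c\rangle=\sum_tH^{(\ell)}_{i+t}c_t\tag3$$
computes its left side, for a range of $i$ and a batch of codes, by one polynomial matrix product.

> **$\mathsf{Shorten}_\ell$**
>
> **Input:** The moments at scale $\ell$, and at most $\bar m_\ell$ codes $c$ at scale $\ell$.
>
> **Requires:** Each $c$ has degree less than $5\ell$, $O(K\ell)$-bit coefficients, and $\|\langle c\rangle\|\le\Theta_\ell^2$.
>
> **Output:** A short code $c'$ for each $c$.
>
> **Ensures:** $\|\langle c'\rangle-\langle c\rangle\|\le\varepsilon_\ell^2$.
>
> 1. Compute the vectors $g=\mathcal U_\ell\langle c\rangle$ exactly by (3).
> 2. Call $\mathsf{Fit}$ on $\mathcal U_\ell\mathcal V_\ell$ and these vectors, with $\eta=\Theta_\ell^{-54}$.
> 3. Read each output $w$ as the code $c'$ with $\langle c'\rangle=\mathcal V_\ell w$.

**Lemma 4.3 (Guarantees for $\mathsf{Shorten}$).** *$\mathsf{Shorten}_\ell$ meets its specification in $\tilde O(n^\omega B)$ bit operations.*

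*Proof.* Write $\Theta=\Theta_\ell$. The mosaic $\mathcal U_\ell\mathcal V_\ell$ is read off from the moments. It has rank $n$, its $n$th singular value is at least $\Theta^{-2}$, and its range contains $g$. Also $1+\|g\|\le\Theta^4$. Lemma 4.2 gives $\|\mathcal U_\ell(\langle c'\rangle-\langle c\rangle)\|\le10\Theta^{-46}$, so the error is at most $10\Theta^{-45}\le\varepsilon_\ell^2$.

The output has norm at most $5\Theta^6$ and may be rounded to multiples of $\Theta^{-56}$, so it is short. The cost is (1). ∎

**Lemma 4.4 (Moments).** *The moments at all scales can be computed exactly in $\tilde O(n^\omega B)$ bit operations.*

*Proof.* At scale $1$ we multiply matrices directly. Given the moments at scale $\ell<n$, apply $\mathsf{Shorten}_\ell$ to the columns of $z^{4\ell}I$, and call the result $\sum_{i<\ell}D_iz^i$. Since $\|A\|\le1$, for every $t\ge0$ the entries of
$$H^{(\ell)}_{t+4\ell}-\sum_{i<\ell}H^{(\ell)}_{t+i}D_i$$
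have modulus at most $\Theta_\ell\varepsilon_\ell^2<2^{-12a\ell-2}$.

The entries of $H^{(\ell)}_j$ lie in $2^{-aj}\mathbb Z[\mathrm i]$. One polynomial matrix product followed by rounding therefore extends the exactly known range from $j<6\ell$ to $j<9\ell$. A second extends it to $j<12\ell$. The moments at scale $2\ell$ are the leading $m_{2\ell}\times m_{2\ell}$ blocks of these matrices. Each of the $L$ stages costs (1). ∎

### 4.3 Eigenvalues and Filters

Let $\chi$ be the characteristic polynomial of $A$. Given an ordering $\lambda_1,\dots,\lambda_n$ of its roots and an integer interval $I$, put $\pi_I(z)=\prod_{i\in I}(z-\lambda_i)$, with $\pi_\emptyset=1$. A *dyadic interval* is one of the form $(j-\ell,j]$, where $\ell$ is a scale dividing $j$.

**Lemma 4.5.** *Given the moments, the eigenvalues can be computed to within $\Theta_n^{-46}$ in $\tilde O(n^2B)$ bit operations. For any ordering, the same cost suffices to compute, for all dyadic intervals $I$, polynomials $\tilde\pi_I$ of degree $\ell=|I|$ with $O(K\ell)$-bit coefficients and $\|\tilde\pi_I-\pi_I\|_1\le\varepsilon_\ell^2$.*

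*Proof.* By the Cayley–Hamilton theorem, the lower coefficients of $\chi$ solve $Z_0w=-(uA^{n+i}v)_{0\le i<n}$. By Lemma 4.1, $\mathsf{Fit}$ with $\eta=\Theta_n^{-54}$ finds $w$ to within $\Theta_n^{-46}$. Rounding to $2^{-an}\mathbb Z[\mathrm i]$ gives $\chi$ exactly.

Apply Theorem 2.3 with $P=47Kn$. On the circle of radius $\rho=\Theta_n^{-46}$ about an eigenvalue we have $|\chi|\ge\rho(\Gamma/2)^{n-1}$. The factorization error there is at most $4^n2^{-P}$, which is smaller. By Rouché's theorem, each of these disjoint circles encloses exactly one computed root.

For $|I|=\ell$, multiply the linear factors along a balanced binary tree, rounding throughout to multiples of $\Theta_\ell^{-46}$. A product of $d$ of the factors has $\|\cdot\|_1\le2^d$, so the final error is $2^{O(\ell)}\Theta_\ell^{-46}\le\varepsilon_\ell^2$. This costs $\tilde O(K\ell^2)$ for each of the $n/\ell$ intervals. ∎

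## 5 Trading Precision for Vectors

Fix an ordering of the eigenvalues and a corresponding exact Schur decomposition $A=QTQ^*$. Thus $S_j$ is the range of $Q_{\le j}$. For an interval $I$, let $Q_I$ be the columns of $Q$ indexed by $I$, and let $T_I$ be the corresponding diagonal block of $T$.

### 5.1 Frames in Exact Arithmetic

The *cuts* at scale $\ell$ are the numbers $\ell,2\ell,\dots,n$. Let $\nu(j)$ be the largest power of two dividing $j$. The vectors attached to a cut $j$ will be responsible only for the quotient $S_j/S_{j-\nu(j)}$. This keeps their total number small, while any $S_j$ is built from at most $L$ such quotients.

**Definition 5.1 (Frames).** The *frame* $X_\ell$ is a random matrix whose columns are labeled by the cuts at scale $\ell$ and sorted by label. There are $20L\nu(j)/\ell$ columns with label $j$. We set $X_n=V_n$.

For $\ell<n$, let $j^+$ be the least multiple of $2\ell$ that is at least $j$. Each column with label $j$ is
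$$x=\pi_{(j,j^+]}(A)\,\Psi_{j^+}\,g,\qquad\text{where}\quad\Psi_k=Q_{\le k}(\mathcal U_{2\ell}Q_{\le k})^\dagger,\tag4$$
$g$ is a fresh grid vector of length $N$, and $\dagger$ denotes the pseudoinverse.

The vector $\Psi_kg$ minimizes $\|\mathcal U_{2\ell}x-g\|$ over $x\in S_k$. Since $(A-\lambda_i)S_i\subset S_{i-1}$, a column with label $j$ lies in $S_j$. The total number of columns is
$$20L\,\frac n\ell\Big(1+\frac12\log\frac n\ell\Big)\le\bar m_\ell.$$
Definition (4) makes no reference to $X_{2\ell}$. This is why poor conditioning at one scale is not inherited by the next.

**Proposition 5.2 (Frames Generate the Flag).** *Except with probability $80L^2n^3/M$, the following holds at every scale $\ell$. All columns of $X_\ell$ have norm at most $\Theta_\ell$. For each cut $j$, let $X_{\ell,j}$ consist of the columns with labels at most $j$. Then $\mathrm{Kry}_\ell(X_{\ell,j})$ has range $S_j$, and its $j$th singular value is at least $1/\Theta_\ell$.*

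*Proof.* The case $\ell=n$ follows from Lemma 4.1, so let $\ell<n$. By the same lemma, every vector of the form (4) has norm at most $2^\ell\|g\|/\sigma_n(\mathcal U_{2\ell})=2^{O(\ell BL)}$.

Fix a cut $j$, and put $s=\nu(j)\ge\ell$, $I=(j-s,j]$ and $\pi=\pi_{(j,j^+]}$. For $x\in S_j$, triangularity gives $Q_I^*A^tx=T_I^tQ_I^*x$. The columns with label $j$ satisfy $Q_I^*x=\Phi g$, where
$$\Phi=\big(Q_I^*\pi(A)Q_{\le j^+}\big)(\mathcal U_{2\ell}Q_{\le j^+})^\dagger.$$
The first factor contains $\pi(T_I)$ as a block of columns. The second has full row rank and least singular value at least $1/\|\mathcal U_{2\ell}\|$. Hence $\sigma_s(\Phi)\ge\sigma_s(\pi(T_I))/\|\mathcal U_{2\ell}\|$.

If $j^+=j$ then $\pi=1$. Otherwise $s=\ell$, and the $\ell$ roots of $\pi$ are at distance at least $\Gamma$ from the $\ell$ eigenvalues of $T_I$. Lagrange interpolation of $1/\pi$ at those eigenvalues gives
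$$\|\pi(T_I)^{-1}\|\le\ell(2/\Gamma)^{\ell-1}\Gamma^{-\ell}.$$
In both cases Theorem 3.1 applies to $T_I$ and $\Phi$ with $\Theta=2^{O(\ell BL)}$. So the Krylov matrix $Y_j$ of depth $\ell$ generated by the columns with label $j$ satisfies
$$\sigma_s(Q_I^*Y_j)\ge\tau=2^{-O(\ell BL^2)}.\tag5$$
Over all cuts and scales, the failure probability is at most $\sum_\ell\bar m_\ell n^2/M\le80L^2n^3/M$.

Repeatedly subtracting $\nu$ from $j$ partitions $(0,j]$ into consecutive intervals $I_i=(j_i-\nu(j_i),j_i]$, where $j_1<\dots<j_h=j$ are cuts and $h\le L$. Let $\mathcal E_i$ be the range of $Q_{I_i}$. The columns of $Y_{j_i}$ lie in $S_{j_i}$. So for $y\in\mathcal E_i\oplus\dots\oplus\mathcal E_h$, inequality (5) gives $\|y^*Y_{j_i}\|=\|y_i^*Y_{j_i}\|\ge\tau\|y_i\|$.

Lemma 2.2, applied in $S_j$, now bounds $\sigma_j(\mathrm{Kry}_\ell(X_{\ell,j}))$ below by $2^{-O(\ell BL^3)}$. The implied constant does not depend on $C$, so this is at least $1/\Theta_\ell$. ∎

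### 5.2 Finite Precision Implementation

An *encoding* of $X_\ell$ is a list of short codes at scale $\ell$, each representing the corresponding column to within $\varepsilon_\ell$.

> **$\mathsf{Refine}_\ell$**
>
> **Input:** An encoding of $X_{2\ell}$, representing a matrix $\tilde X$; the moments; the polynomials $\tilde\pi_I$.
>
> **Output:** An encoding of $X_\ell$.
>
> 1. Compute the mosaic $\tilde Z=\mathcal U_{2\ell}\,\mathrm{Kry}_{2\ell}(\tilde X)$ exactly by (3).
> 2. For each column of $X_\ell$, with label $j$, draw its grid vector $g$. Let $k$ be $2\ell$ times the number of columns of $X_{2\ell,j^+}$.
> 3. Call $\mathsf{Fit}$ on $\tilde Z$ and all the pairs $(g,k)$, with $\eta=\Theta_{2\ell}^{-20}$.
> 4. For each output $w$, form exactly a code for $\tilde\pi_{(j,j^+]}(A)\,\mathrm{Kry}_{2\ell}(\tilde X)\,w$, taking $\tilde\pi_\emptyset=1$.
> 5. Apply $\mathsf{Shorten}_\ell$ to these codes.

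**Lemma 5.3 (Guarantees for $\mathsf{Refine}$).** *On the event of Proposition 5.2, $\mathsf{Refine}_\ell$ meets its specification in $\tilde O(n^\omega B)$ bit operations.*

*Proof.* Write $\Theta=\Theta_{2\ell}$, $\varepsilon=\varepsilon_{2\ell}=\Theta^{-22}$ and $\mathcal U=\mathcal U_{2\ell}$. Put $Y=\mathrm{Kry}_{2\ell}(X_{2\ell})$ and $\tilde Y=\mathrm{Kry}_{2\ell}(\tilde X)$. Since $\|A\|\le1$ we have $\|Y-\tilde Y\|\le\Theta\varepsilon$. So $Z=\mathcal UY$ satisfies $\|Z-\tilde Z\|\le\Theta^2\varepsilon=\eta$.

By Proposition 5.2, $Z_{\le k}$ has range $\mathcal US_{j^+}$ and nonzero singular values at least $\Theta^{-2}$. The orthogonal projection of $g$ onto that range is $\mathcal U\Psi_{j^+}g$. Since $1+\|g\|\le\Theta$, Lemma 4.2 gives
$$\|w\|\le5\Theta^3,\qquad\|\mathcal U(Yw-\Psi_{j^+}g)\|\le10\Theta^7\varepsilon.$$
Therefore
$$\|\tilde Yw-\Psi_{j^+}g\|\le10\Theta^8\varepsilon+5\Theta^4\varepsilon\le\Theta^9\varepsilon.$$

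The polynomial $\tilde\pi$ in line 4 satisfies $\|\tilde\pi\|_1\le\Theta$ and $\|\tilde\pi-\pi\|_1\le\varepsilon$, and we have $\|\Psi_{j^+}g\|\le\Theta^2$. So the vector in line 4 is within $(\Theta^{10}+\Theta^2)\varepsilon$ of the column (4). In particular its norm is at most $\Theta_\ell^2$.

To form its code, read the block of $w$ belonging to an old column as a polynomial of degree less than $2\ell$. Multiply it by that column's code and sum over the old columns. For all $w$ together this is one polynomial matrix product. After multiplication by $\tilde\pi$, the degree is less than $5\ell$ and the coefficients have $O(K\ell)$ bits.

Thus $\mathsf{Shorten}_\ell$ applies, and it adds an error of at most $\varepsilon$. The total error is at most $\Theta^{11}\varepsilon=\Theta^{-11}=\varepsilon_\ell$. Each line costs at most (1). ∎

## 6 Analysis of $\mathsf{ForwardSchur}$

### 6.1 Eigenvectors

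Eigenvectors can be exponentially sensitive to errors in the triangular factor, so we compute them separately.

**Lemma 6.1.** *Given the moments and the polynomials $\tilde\pi_I$, one can compute vectors within $\beta$ of unit eigenvectors for $\lambda_1,\dots,\lambda_n$ in $\tilde O(n^\omega B)$ bit operations.*

*Proof.* Let $y=\mathrm{Kry}_n(v)Z_0^{-1}e_n$. Then $uA^ty=0$ for $t<n-1$ and $uA^{n-1}y=1$. For each dyadic interval $I$ put $y_I=(\chi/\pi_I)(A)\,y$.

For a singleton, $(A-\lambda_i)y_{\{i\}}=0$. Moreover $uy_{\{i\}}=1$, because $\chi/\pi_{\{i\}}$ is monic of degree $n-1$. By Lemma 4.1,
$$1/(M\sqrt n)\le\|y_{\{i\}}\|\le4\sqrt n.$$
Partial fractions give $y_I=\sum_{i\in I}y_{\{i\}}/\pi_I'(\lambda_i)$. So when $|I|=\ell$ we have $\|y_I\|\le4\sqrt n\,\ell\,\Gamma^{-\ell}\le\Theta_\ell$.

We compute short codes representing each $y_I$ to within $\varepsilon_{|I|}$. For $I=(0,n]$, call $\mathsf{Fit}$ on $Z_0$ and $e_n$ with $\eta=\Theta_n^{-54}$. As in Lemma 4.5, this gives $Z_0^{-1}e_n$ to within $\Theta_n^{-46}$, which suffices.

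Now let $|I|=\ell<n$, and let $I'$ be the other half of the dyadic interval of length $2\ell$ containing $I$. Then $y_I=\pi_{I'}(A)y_{I\cup I'}$. Multiply the code of $y_{I\cup I'}$ by $\tilde\pi_{I'}$, and apply $\mathsf{Shorten}_\ell$ to all $n/\ell$ results together. The error is at most $(\Theta_\ell+\Theta_\ell^2+1)\varepsilon_\ell^2\le\varepsilon_\ell$.

At scale $1$ the codes are constant, so one multiplication by $V_1$ gives every $y_{\{i\}}$ to within $\varepsilon_1$. Normalizing and rounding gives the result. Each scale costs (1). ∎

### 6.2 The Full Algorithm

> **$\mathsf{ForwardSchur}$**
>
> **Input:** $A,\beta,\Gamma,\phi$ as in Theorem 1.2.
>
> **Output:** $\tilde Q$, $\tilde T$, and $\tilde x_1,\dots,\tilde x_n$.
>
> 1. Draw $U$ and $V$, and compute the moments (Lemma 4.4).
> 2. Compute the eigenvalues, order them, and compute the $\tilde\pi_I$ (Lemma 4.5).
> 3. Encode $X_n=V_n$ by the columns of the identity. For $\ell=n/2,\dots,1$, call $\mathsf{Refine}_\ell$.
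> 4. Multiply the encoding of $X_1$ by $V_1$ to obtain an explicit matrix $\tilde X$.
> 5. Draw a grid vector $g$ of length $n$. Call $\mathsf{Fit}$ on $\tilde X$ with $\eta=\Theta_1^{-21}$ and the $n$ pairs $(g,k_j)$, where $k_j$ is the number of columns of $X_{1,j}$. Call the outputs $w_j$, and put $w_0=0$.
> 6. Let column $j$ of $\tilde Q$ be $\tilde X(w_j-w_{j-1})$, normalized to within $\Theta_1^{-17}$. Let $\tilde T$ be the upper triangular part of $\tilde Q^*A\tilde Q$.
> 7. Compute $\tilde x_1,\dots,\tilde x_n$ (Lemma 6.1).

*Proof of Theorem 1.2.* Assume the events of Lemma 4.1 and Proposition 5.2, and write $\Theta=\Theta_1$. By Lemma 5.3, $\|\tilde X-X_1\|\le\Theta\varepsilon_1=\Theta^{-21}$. The matrix $X_{1,j}$ has range $S_j$ and nonzero singular values at least $1/\Theta$. Any matrix is a mosaic with blocks of size one, so Lemma 4.2 applies in line 5. It gives $\|w_j\|\le5\Theta^2$ and
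$$\|\tilde Xw_j-Q_{\le j}Q_{\le j}^*g\|\le10\Theta^{-18}+5\Theta^{-19}\le\Theta^{-17}.$$
Thus $\tilde X(w_j-w_{j-1})$ is within $2\Theta^{-17}$ of $(q_j^*g)q_j$, where $q_j$ is column $j$ of $Q$.

By Lemma 2.1, all $|q_j^*g|$ are at least $1/(4\sqrt n)$, except with probability $n/M$. Multiply each $q_j$ by a phase so that $q_j^*g>0$. This yields another exact Schur decomposition with the same ordering, and for it $\|\tilde Q-Q\|_F\le\Theta^{-16}$. Taking the upper triangular part does not increase the Frobenius norm, so $\|\tilde T-T\|_F\le3\Theta^{-16}$. Both bounds are below $\beta/2$, which also allows for undoing the normalization of Section 2. The assertion about eigenvectors is Lemma 6.1.

*Failure Probability.* The vectors in lines 3 and 5 are drawn after $U$, $V$ and the ordering are fixed, so their probability bounds hold conditionally on those choices. The total failure probability is at most $(82Ln^3+80L^2n^3+n)/M\le\phi$.

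*Bit Operations.* There are $L+1$ scales, and each step at each scale costs $\tilde O(n^\omega B)$. We stop the algorithm if it exceeds the resulting bound, which can happen only on the failure event. ∎

## A Deferred Proofs from Section 4

We prove the running time in Lemma 4.2. Let $J$ be the lower shift matrix of the size in use, with rows and columns indexed from zero. The first lemma is the algorithm of [BJS08]. We recall it to confirm that it runs exactly on dyadic numbers.

**Lemma A.1.** *For $s\times m$ matrices $E,E',R$ with $P$-bit entries, the matrix $\sum_{t\ge0}J^tEE'^*J^{*t}R$ can be computed exactly in $\tilde O(m^{\omega-1}sP)$ bit operations.*

*Proof.* Pad $s$ and $m$ to powers of two. Define polynomial rows $e,r$ and a polynomial column $f$ by
$$e_k=\sum_pE_{pk}z^{s-1-p},\qquad f_k=\sum_p\overline{E'_{pk}}\,z^p,\qquad r_k=\sum_pR_{pk}z^{s-1-p}.$$
Row $p$ of the answer is the coefficient of $z^{2s-2-p}$ in $e\cdot(fr\bmod z^s)$.

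Consider more generally $e\cdot(fr\bmod z^{s/d})$, where $f$ is $m\times d$, $r$ is $d\times m$, and both have degree less than $s/d$. Split $f=f_0+z^hf_1$ and $r=r_0+z^hr_1$ at $h=s/2d$. Then
$$fr\bmod z^{2h}=f_0r_0+z^h\left(\begin{bmatrix}f_0&f_1\end{bmatrix}\begin{bmatrix}r_1\\r_0\end{bmatrix}\bmod z^h\right).$$
Cut $e$ into $d$ rows of degree less than $s/d$. Then $(ef_0)r_0$ costs $\tilde O((m/d)\,d^\omega(s/d)P)$, which is within the bound for $d\le m$. The second term is an instance with $d$ doubled.

Stop at $d=\min(m,s)$. If $d=m$, multiply and truncate directly. If $d=s$, then $f$ and $r$ are constant, and we compute $(ef)r$. ∎

*Proof of the running time in Lemma 4.2.* Let $G=\tilde Z^*\tilde Z+\eta$, and write $G_{[k]}$ for its leading $k\times k$ block. The vectors $d=\tilde Z^*g$ are obtained from one polynomial matrix product. We must compute the vectors $G_{[k]}^{-1}d_{[k]}$ to within $2^{-O(P)}$, where $d_{[k]}$ denotes the first $k$ entries of $d$.

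*Generators.* If neither of the column indices $p,q$ begins a block of $\tilde Z$, then $G_{pq}-G_{p-1,q-1}$ telescopes in each block row. It equals the $(p,q)$ entry of $E_1E_1^*-E_2E_2^*$. Here $E_1^*$ consists of the last rows of the block rows of $\tilde Z$, and $E_2^*$ of their first rows shifted one place to the right.

The Hermitian matrix $G-JGJ^*-E_1E_1^*+E_2E_2^*$ is therefore supported on at most $m$ rows and the corresponding columns. So it has the form $E_3E_4^*+E_4E_3^*$, with $E_3$ made of coordinate vectors. To find $E_4$ we need at most $2m$ columns of $G$, which is another polynomial matrix product. We obtain
$$G-JGJ^*=E\Sigma E^*,$$
where $E=[E_1,E_2,E_3,E_4]$ and $\Sigma$ is a fixed Hermitian signed permutation matrix.

Put $F=(1-J)^{-1}-\frac12$ and $X=(1-J)^{-1}E$. The last equation is equivalent to
$$FG+GF^*=X\Sigma X^*.\tag6$$
Any $X$ determines a unique Hermitian $G$ through (6), and we say that $X$ *generates* $G$. With $X^\sharp=G^{-1}X$, we have
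$$G=\sum_tJ^t(1-J)X\Sigma X^*(1-J)^*J^{*t},\qquad G^{-1}=\sum_tJ^{*t}(1-J)^*X^\sharp\Sigma X^{\sharp*}(1-J)J^t.\tag7$$
The second formula follows by multiplying (6) by $G^{-1}$ on both sides. Lemma A.1 applies to both sums, after reversing the indices in the second.

*The Recursion.* An instance is a matrix $D$ with $O(m)$ columns, each carrying a cutoff. Its first columns form a generator $X$ and have the full dimension as their cutoff. Its solution $\mathrm{sol}(D)$ replaces a column $d$ with cutoff $k$ by $G_{[k]}^{-1}d_{[k]}$, padded with zeros. In particular the solution contains $X^\sharp$.

An instance with one row is solved by division. Otherwise, split the rows into nearly equal parts $D_1$ and $D_2$, the first of size $s_1$, and compute
$$W'=\mathrm{sol}(D_1),\qquad D'=D_2-G_{21}W',\qquad W''=\mathrm{sol}(D'),$$
$$\mathrm{sol}(D)=\begin{bmatrix}W'-G_{11}^{-1}G_{12}W''\\W''\end{bmatrix}.\tag8$$
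The two recursive calls use the cutoffs $\min(k,s_1)$ and $\max(k-s_1,0)$.

This is block elimination, so we need only check that the calls receive the right generators. The matrix $F$ is lower triangular, and its diagonal blocks have the same form as $F$. Hence $X_1$ generates $G_{11}$. Multiplying (6) on the left by $[-G_{21}G_{11}^{-1},\,I]$ and on the right by its adjoint shows that $X_2-G_{21}G_{11}^{-1}X_1$ generates the Schur complement, as required.

The formulas for $D'$ and for (8) are evaluated by (7) and Lemma A.1, using the generator of $G_{11}^{-1}$ contained in $W'$. They are polynomial maps of $D,W',W''$. At working precision $P'$, each level of the recursion costs $\tilde O(m^{\omega-1}\cdot m\ell\cdot P')$.

*Precision.* Call the values arising in the exact recursion *ideal*. At a node with index set $I=\{p,\dots,q-1\}$, the ideal matrix is the Schur complement of $G_{[p]}$ in $G_{[q]}$, so its eigenvalues lie in $[\eta,\|G\|]$. An original column $d$ with cutoff $k$ has become
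$$d_I-G_{I,[k']}G_{[k']}^{-1}d_{[k']},\qquad k'=\min(k,p).$$
Hence all ideal values are bounded by $2^{O(P)}$, uniformly over the nodes. There is therefore a $\Lambda=2^{O(P)}$, $\Lambda\ge8$, with the following property. At every node, the map $\mathrm{sol}$ and the two polynomial maps are $\Lambda$-Lipschitz in each argument, as long as all arguments are within $1/\Lambda$ of their ideal values.

Let $h_0=O(\log(2m\ell))$ be the depth of the recursion. Round the results of the divisions and of the polynomial maps with error at most $\mathbf u\le\Lambda^{-7h_0-3}$. We claim that if a node of height at most $h$ receives data within $\delta_h=\Lambda^{-3h-3}$ of ideal, then its output is within $e_h=\Lambda^{4h}\mathbf u$ of the exact solution *for the data it received*.

This is clear for $h=0$. For $h\ge1$, the first call has error at most $e_{h-1}$, so $D'$ has error at most $2\Lambda e_{h-1}$. The computed $D'$ is then within $2\Lambda^2\delta_h+2\Lambda e_{h-1}\le\delta_{h-1}$ of ideal, so the claim applies to the second call. Consequently $W''$ has error at most $3\Lambda^2e_{h-1}$, and the output (8) has error at most $\Lambda^4e_{h-1}=e_h$. All arguments stay within $1/\Lambda$ of ideal, so the Lipschitz bounds used here are valid.

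The root receives exact data. Thus $P'=O(P\log(2m\ell))$ bits give the required accuracy, and the total cost is $\tilde O(m^\omega\ell P)$. ∎
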